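\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{\bf A Short Proof of a Corrected Comparison Theorem\\ for Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Zhou, Feng and Yong stated a comparison theorem for H\"older continuous viscosity sub- and super-solutions of first order quasi-variational inequalities of impulse control. We show that it is false as printed, and give a short elementary proof of a corrected version. The correction requires either a continuity condition on the Hamiltonian, implied by the usual one, or local Lipschitz continuity of one of the two functions. We also make explicit a growth condition on the impulse cost that the original proof uses. Examples show that neither requirement can be omitted. The proof doubles the variables with a penalty built from a mollification of the super-solution. It needs no convexity, and it works with the standard definition of super-solution.

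\medskip

\noindent{\bf Keywords:} Quasi-variational inequality, viscosity solution, comparison theorem, impulse control.

\medskip

\noindent{\bf AMS Mathematics Subject Classification.} 49L25, 49N25, 35F21.

\section{Introduction}

Dynamic programming for a deterministic impulse control problem on $[0,T]$ produces a quasi-variational inequality (QVI, for short)
\begin{equation}\label{QVI}
\begin{cases}
\min\big\{V_t+H(t,x,V_x),\ \N[V]-V\big\}=0,& (t,x)\in[0,T)\times\R^n,\\
V(T,x)=h(x),& x\in\R^n,
\end{cases}
\end{equation}
with the obstacle
\[
\N[V](t,x)=\inf_{\xi\in K}\big\{V(t,x+\xi)+\ell(t,\xi)\big\}.
\]
Here the impulses $\xi$ range over a closed convex cone $K\subseteq\R^n$, and $\ell$ is their cost. We call $(h,H,\ell)$ the data of \eqref{QVI}. The standard notion of solution is the following (see \cite{Barles,Tang-Yong}).

\begin{definition}\label{def}
A continuous $V:[0,T]\times\R^n\to\R$ is a \emph{viscosity sub-solution} of \eqref{QVI} if $V(T,\cdot)\les h$ and, for each smooth $\varphi$,
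\[
\min\big\{\varphi_t+H(t,x,\varphi_x),\ \N[V]-V\big\}\ges0
\]
at every local maximum point $(t,x)\in[0,T)\times\R^n$ of $V-\varphi$. A \emph{viscosity super-solution} is defined by reversing both inequalities and replacing maxima by minima.
\end{definition}

Zhou, Feng and Yong \cite{ZFY} ask in addition that a super-solution satisfy $V\les\N[V]$ everywhere. Their main result, \cite[Theorem 3.1]{ZFY}, says that a sub-solution lies below such a super-solution when the data are ordered and both functions are Lipschitz in $t$ and H\"older in $x$. The purpose of this note is to give a simpler proof.

We cannot prove the statement exactly as printed, because it is false (Example \ref{ex1}). We prove it when one of the Hamiltonians satisfies condition (H3) below, which follows from the usual continuity assumption of the first order theory. We also prove it without (H3) when one of the two functions is locally Lipschitz. Moreover, the printed statement contains an undefined exponent $\beta$. We give it the meaning it has in the proof in \cite{ZFY}, that of a growth exponent of the impulse cost; with no such growth the conclusion fails again (Example \ref{ex2}). On the other hand, our theorem covers all super-solutions in the sense of Definition \ref{def}, so the extra constraint of \cite{ZFY} is not needed.

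The particular difficulty of a QVI is to show that the obstacle is inactive at the maximum point given by doubling the variables. The usual device is a convex combination with a strict sub- or super-solution; see K.~Ishii \cite{KIshii}, Seydel \cite{Seydel} and Azimzadeh \cite[Theorem 2.13]{Azimzadeh}, who obtain comparison under the standard definition for classes of second order problems. In the same spirit, \cite{ZFY} multiplies the sub-solution by a constant less than one. This rescales a gradient that may be unbounded. The resulting error is harmless when $H$ has a suitable convexity or inf--sup structure, but no such structure is assumed here.

We do not rescale. Instead we put a \emph{mollified copy of the super-solution} into the penalty. Like the super-solution, this copy drops by a fixed amount along each optimal impulse, and that keeps the maximum point off the obstacle. Since it has bounded derivatives, an exponential weight absorbs its effect on the equation. The proof then runs directly from Definition \ref{def}. It dispenses with the characterization of sub-solutions, the limiting jets, the Crandall--Ishii maximum principle \cite{CI} and the final limit in the size of the penalty, all of which are used in \cite{ZFY}.

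We have not met this use of mollification elsewhere, but the other ingredients are known. Doubling of variables is from \cite{CL,CEL}, and weights growing at infinity are standard for unbounded solutions (see \cite{HIshii,CIL}). The bound on optimal impulses, its balancing against the fixed cost, and the shift of both space variables by one impulse all appear in \cite{ZFY}.

\section{The Assumptions and a Counterexample}

The first two assumptions are those of \cite{ZFY}.

\medskip

{\bf(H1)} The functions $h$ and $H$ are continuous, and for all values of the arguments
\begin{gather*}
h(x)\ges-h_0,\qquad |h(x)-h(y)|\les L(1+|x|^\mu+|y|^\mu)|x-y|^\gamma,\\
|H(t,x,p)|\les L(1+|x|^\mu)(1+|p|),\\
|H(t,x,p)-H(s,y,q)|\les L(1+|x|^\mu\vee|y|^\mu)|p-q|
+\omega\big(|x|\vee|y|+|p|\vee|q|,\,|t-s|+|x-y|\big).
\end{gather*}
Here $h_0,L>0$, $\mu,\gamma\in[0,1)$, and $\omega\ges0$ is continuous and non-decreasing in each variable, with $\omega(\cdot,0)=0$.

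\medskip

{\bf(H2)} The cost $\ell$ is continuous on $[0,T]\times K$, bounded below by a constant $\ell_0>0$, subadditive in $\xi$ and non-increasing in $t$. It tends to $\infty$ as $|\xi|\to\infty$, uniformly in $t$.

\medskip

The functions $u$ to be compared satisfy, on all of $[0,T]\times\R^n$,
\begin{equation}\label{holder}
|u(t,x)-u(s,y)|\les C\big(|t-s|+|x-y|^\kappa\big).
\end{equation}
We take $0<\kappa\les1$. This loses nothing, since $\kappa>1$ makes $u$ independent of $x$. In \cite{ZFY} it is also assumed that $|u|\les C(1+|x|^\gamma)$, which we shall not need, and that $\kappa<\beta$. The proof there uses $\beta$ through the inequality
\begin{equation}\label{beta}
\ell(t,\xi)\ges\alpha|\xi|^\beta\quad\text{on }[0,T]\times K,\qquad\text{with }\alpha>0,\ \beta>\kappa,
\end{equation}
for the cost belonging to the super-solution. All these conditions together do not give comparison.

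\begin{example}\label{ex1}
Let $n=1$, $K=\R$ and $0<\kappa<\beta\les1$. Put $b(x)=\kappa^{-1}\operatorname{sgn}(x)|x|^{1-\kappa}$ and
\[
H(x,p)=\min\{b(x)p,\ 2-b(x)p\},\qquad h(x)=|x|^\kappa,\qquad\ell(\xi)=3+2|\xi|^\beta.
\]
Then $H(x,0)=0$ and
\[
|H(x,p)-H(y,q)|\les\kappa^{-1}|x|^{1-\kappa}|p-q|+2\kappa^{-1}|q|\,|x-y|^{1-\kappa}.
\]
So (H1) holds with $\mu=1-\kappa$ and $\gamma=\kappa$. Conditions (H2) and \eqref{beta} are clear. Consider
\[
V(t,x)=|x|^\kappa+T-t,\qquad\bar V(t,x)=2|x|^\kappa.
\]
Both satisfy \eqref{holder} and the growth bound, and $V(T,\cdot)=h\les\bar V(T,\cdot)$. Since $2|\xi|^\kappa\les\ell(\xi)-1$, we have $V<\N[V]$ and $\bar V<\N[\bar V]$ everywhere. For $x\ne0$ we have $bV_x=1$ and $b\bar V_x=2$, so both functions solve $u_t+H(x,u_x)=0$ classically there. At $x=0$, no smooth function touches $V$ from above. If $\varphi$ touches $\bar V$ from below at $(t,0)$ with $t<T$, then $\varphi_t\les0$ and $H(0,\varphi_x)=0$.

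Hence $V$ is a sub-solution and $\bar V$ is a super-solution, also in the stronger sense of \cite{ZFY}. But $V(t,0)>\bar V(t,0)$ for $t<T$.
\end{example}

The step of \cite{ZFY} that fails is the last passage $\eps\to0$. It discards terms containing $(x_0-y_0)/\eps$, and this quotient need not be bounded when $\kappa<1$. The phenomenon has nothing to do with impulses: Crandall and Lions \cite{CL} already observed that mere continuity of $H$ in $x$ does not give uniqueness. We exclude it by the following condition.

\medskip

{\bf(H3)} One has $H(t_k,x_k,p_k)-H(t_k,y_k,p_k)\to0$ whenever $t_k\in[0,T]$, $x_k-y_k\to0$, and the sequences $x_k$ and $|p_k|\,|x_k-y_k|^{1-\kappa}$ are bounded.

\medskip

Along such sequences $(1+|p_k|)|x_k-y_k|\to0$. Therefore (H3) follows, for every $\kappa$, from the usual assumption that for each $r>0$ there is a modulus $\omega_r$ with
\[
|H(t,x,p)-H(t,y,p)|\les\omega_r\big((1+|p|)|x-y|\big),\qquad|x|,|y|\les r.
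\]
It holds for the control Hamiltonian $H=\langle p,f(t,x)\rangle+g(t,x)$ if $g$ is continuous and $f$ is Lipschitz in $x$, or merely H\"older in $x$ with an exponent greater than $1-\kappa$, uniformly in $t$. In Example \ref{ex1} the exponent of $b$ is exactly $1-\kappa$.

\section{The Comparison Theorem}

\begin{theorem}\label{main}
Let $(h,H,\ell)$ and $(\bar h,\bar H,\bar\ell)$ satisfy {\rm(H1)--(H2)}, with
\[
h\les\bar h,\qquad H\les\bar H,\qquad\ell\les\bar\ell,
\]
and let $\bar\ell$ satisfy \eqref{beta}. Let $V$ be a sub-solution for the first data and $\bar V$ a super-solution for the second, in the sense of Definition \ref{def}, both satisfying \eqref{holder}. Assume one of the following:

\smallskip

{\rm(a)} $H$ or $\bar H$ satisfies {\rm(H3)};

{\rm(b)} $V$ or $\bar V$ is locally Lipschitz on $[0,T]\times\R^n$.

\smallskip

\noindent Then $V\les\bar V$ on $[0,T]\times\R^n$.
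\end{theorem}

\begin{proof}
Raising the data preserves sub-solutions, and lowering them preserves super-solutions. So we may assume that the two sets of data coincide, that $\ell$ satisfies \eqref{beta}, and that in case (a) the common Hamiltonian $H$ satisfies (H3).

\smallskip

\emph{Step 1. The penalty.} Call $\xi\in K$ \emph{profitable} at $(s,y)$ if
\[
\bar V(s,y+\xi)+\ell(s,\xi)\les\bar V(s,y).
\]
In that case $\alpha|\xi|^\beta\les C|\xi|^\kappa$, so $|\xi|\les R:=(C/\alpha)^{1/(\beta-\kappa)}$.

By \eqref{holder}, the function $\bar V+h_0+CT$ is non-negative and uniformly continuous. Extend it constantly in time beyond $0$ and $T$, and mollify it. This gives a smooth $W\ges0$ that differs from it by at most $\ell_0/3$ and has bounded first derivatives. A profitable impulse lowers $\bar V$ by at least $\ell_0$, hence lowers $W$ by at least $\ell_0/3$. It raises $\jb y:=\sqrt{1+|y|^2}$ by at most $R$. So it lowers
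\[
\psi(s,y)=\jb y+\frac{3(R+1)}{\ell_0}W(s,y)
\]
by at least $1$. Let $M$ bound $|\psi_s|$ and $|\psi_y|$, and put $\chi=e^{A(T-s)}\psi$ with $A=1+M+2LM$. Then $\chi\ges\psi\ges\jb y$, and
\begin{gather}
\chi(s,y+\xi)\les\chi(s,y)-1\qquad\text{if $\xi$ is profitable at }(s,y),\label{drop}\\
\chi_s+L(1+|y|^\mu)|\chi_y|\les e^{A(T-s)}(-A+M+2LM)\jb y\les-1.\label{strict}
\end{gather}

\emph{Step 2. Doubling the variables.} Suppose that $V>\bar V$ at some point. Fix $\theta>0$ so that $V-\bar V-\theta\chi$ has a value $\eta>0$ there. For $\eps,\delta\in(0,1]$ let
\[
\Phi(t,x,s,y)=V(t,x)-\bar V(s,y)-\theta\chi(s,y)-\frac{|x-y|^2}{2\eps}-\frac{|t-s|^2}{2\delta}.
\]
From \eqref{holder} and $V(T,\cdot)\les\bar V(T,\cdot)$ we get
\begin{equation}\label{upper}
V(t,x)-\bar V(s,y)\les C\big(2T-t-s+|x-y|^\kappa\big).
\end{equation}
As $\chi\ges\jb y$, the non-empty set $\{\Phi\ges\eta\}$ lies in a compact set independent of $\eps$ and $\delta$. Let $(t,x,s,y)$ be a maximum point of $\Phi$, and put $a=(t-s)/\delta$ and $p=(x-y)/\eps$. Comparing the maximum with the values at $(s,x,s,y)$ and $(t,y,s,y)$ gives
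\begin{equation}\label{close}
|t-s|\les2C\delta,\qquad|x-y|^{2-\kappa}\les2C\eps,\quad\text{that is,}\quad|p|\,|x-y|^{1-\kappa}\les2C.
\end{equation}
If $t$ or $s$ equals $T$, then \eqref{upper} gives $\eta\les C(|t-s|+|x-y|^\kappa)$. Hence $t,s<T$ for small $\eps$ and $\delta$. The definition of sub-solution now yields
\begin{equation}\label{sub}
a+H(t,x,p)\ges0,\qquad V(t,x)\les\N[V](t,x).
\end{equation}

\emph{Step 3. The obstacle is inactive.} If $\xi$ were profitable at $(s,y)$, then \eqref{sub} and \eqref{drop} would give
\[
0\ges\Phi(t,x+\xi,s,y+\xi)-\Phi(t,x,s,y)\ges-\ell(t,\xi)+\ell(s,\xi)+\theta.
\]
This is impossible for small $\delta$, because $|t-s|\les2C\delta$ and $\ell$ is uniformly continuous where $|\xi|\les R$. The infimum defining $\N[\bar V](s,y)$ is attained, since $\bar V$ is bounded below and $\ell$ is coercive. Therefore $\bar V(s,y)<\N[\bar V](s,y)$.

\smallskip

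\emph{Step 4. Conclusion.} By Step 3 and the definition of super-solution,
\[
a-\theta\chi_s(s,y)+H\big(s,y,p-\theta\chi_y(s,y)\big)\les0.
\]
By (H1) and \eqref{strict}, this implies $a+H(s,y,p)\les-\theta$. Together with \eqref{sub}, we obtain $H(t,x,p)-H(s,y,p)\ges\theta$. For fixed $\eps$, the pair $(y,p)$ stays bounded as $\delta\to0$. So we can choose $\delta=\delta(\eps)$ so small that
\begin{equation}\label{final}
H(t,x,p)-H(t,y,p)\ges\theta/2.
\end{equation}
Let $\eps\to0$. In case (a), \eqref{close} and \eqref{final} contradict (H3). In case (b), comparing the maximum of $\Phi$ with the values at $(t,y,s,y)$ and $(t,x,s,x)$ gives
\[
\tfrac12|p|\,|x-y|\les\min\big\{V(t,x)-V(t,y),\ (\bar V+\theta\chi)(s,x)-(\bar V+\theta\chi)(s,y)\big\}.
\]
Thus $p$ stays bounded, and \eqref{final} contradicts the uniform continuity of $H$ on compact sets.
\end{proof}

\section{Appendix}

One might try to read \cite[Theorem 3.1]{ZFY} with $\beta$ unrelated to the cost, so that only the coercivity in (H2) is assumed. The next example, which plays no part in the proof above, rules this out even for smooth functions and under (H3). In it, a trajectory that alternates drift and optimal impulses reaches infinity in finite time.

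\begin{example}\label{ex2}
Let $n=1$, $K=[0,\infty)$, $T=2$ and $0<\kappa<1$. Fix a smooth non-decreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $r\in\R$ put
\[
\ell(r)=1+\sum_{j\ges1}\zeta(r-4^j),\qquad f(r)=\zeta(r)\ell(r-1).
\]
The function $\ell$ is non-decreasing, grows logarithmically, and satisfies $\ell(2r)\les\ell(r)+1$ for $r\ges0$. Hence it is subadditive on $K$, and (H2) holds. Also
\begin{equation}\label{f}
0\les f(r)-f(r')\les\ell(r-r'),\qquad0\les r'\les r.
\end{equation}
Indeed, use subadditivity if $r'\ges1$, and $f(r)\les\ell(r-1)$ if $r'<1$. Since $f$ is Lipschitz, \eqref{f} shows that it is globally $\kappa$-H\"older. Define $U=0$ on $(-\infty,2]$ and
\[
U(x)=\zeta\Big(\frac{x-2^k}{k^{1/\kappa}}\Big)f(2^{k+1}-x),\qquad x\in I_k=[2^k,2^{k+1}],\quad k\ges1.
\]
Then $U\ges0$ is smooth and vanishes at each $2^k$. On $I_k$ the second factor is at most $2k$, while the Lipschitz and $\kappa$-H\"older constants of the first are $O(1/k)$. So $U'$ is bounded and $U$ is globally $\kappa$-H\"older.

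Let $x\in I_k$ and $y\ges x$. Then $U(x)-U(y)\les\ell(y-x)$. For $y\in I_k$ this follows from \eqref{f} and the monotonicity of $\zeta$, and for larger $y$ from $U(x)\les\ell(2^{k+1}-x)$. Hence $U\les\N[U]$ on $\R$. The impulse $r=2^{k+1}-x$ gives equality at $x\in I_k$ unless
\[
x-2^k<k^{1/\kappa},\qquad\text{or}\qquad r<1,\qquad\text{or}\qquad4^j<r<4^j+2\ \text{ for some }j\ges1.
\]
Let $D=\{U<\N[U]\}$ and $\rho(x)=(1-\operatorname{dist}(x,D))^+$. It follows that $\int_{I_k}\rho=O(k^{1/\kappa})$. Therefore
\[
\tau(x)=\int_x^\infty\rho(z)\jb z^{-1/2}dz
\]
is finite, Lipschitz and non-increasing, and it tends to $0$ as $x\to\infty$. With $c=\max\zeta'$, set
\begin{gather*}
h=U,\qquad H(x,p)=\jb x^{1/2}\big(p-U'(x)\big)+c\big(1-\rho(x)\big),\\
\bar V(t,x)=U(x),\qquad V(t,x)=U(x)+\zeta\big(T-t-\tau(x)\big).
\end{gather*}
Conditions (H1) and (H3) hold, with $\mu=1/2$ and $\gamma=\kappa$. Both functions are $C^1$, satisfy \eqref{holder} and the growth bound, and equal $h$ at $t=T$.

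Since $H(x,U'(x))=0$ on $D$, the function $\bar V$ is a super-solution, also in the sense of \cite{ZFY}. Since $V-U$ is non-decreasing in $x$, we have $V\les\N[V]$. Moreover,
\[
V_t+H(x,V_x)=\big(1-\rho(x)\big)\big(c-\zeta'(T-t-\tau(x))\big)\ges0,
\]
so $V$ is a sub-solution. Yet $V(0,x)=\bar V(0,x)+1$ for all large $x$.
\end{example}

\section{Concluding Remarks}

Under the hypotheses of Theorem \ref{main}, comparison holds with the standard definition of super-solution. Example \ref{ex1} shows that the alternative (a)--(b) cannot be deleted from the theorem, and Example \ref{ex2} shows the same for \eqref{beta}, even if the stronger definition of \cite{ZFY} is adopted.

The proof uses only part of (H1)--(H2). It does not use the subadditivity of $\ell$, its monotonicity in time, the H\"older estimate for $h$, or the growth bound on $H$. Besides (H3) in case (a), it asks of $H$ only continuity and the Lipschitz estimate in $p$. In that estimate $\mu=1$ is allowed as well, since \eqref{strict} needs only $1+|y|^\mu\les2\jb y$.

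\begin{thebibliography}{99}

\bibitem{Azimzadeh} P. Azimzadeh, \emph{A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions}, Appl. Math. Optim., 79 (2019), 483--514; arXiv:1609.09092.

\bibitem{Barles} G. Barles, \emph{Quasi-variational inequalities and first-order Hamilton-Jacobi equations}, Nonlinear Anal., 9 (1985), 131--148.

\bibitem{CEL} M. G. Crandall, L. C. Evans and P. L. Lions, \emph{Some properties of viscosity solutions of Hamilton-Jacobi equations}, Trans. Amer. Math. Soc., 282 (1984), 487--502.

\bibitem{CI} M. G. Crandall and H. Ishii, \emph{The maximum principle for semicontinuous functions}, Differential Integral Equations, 3 (1990), 1001--1014.

\bibitem{CIL} M. G. Crandall, H. Ishii and P. L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), 1--67.

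\bibitem{CL} M. G. Crandall and P. L. Lions, \emph{Viscosity solutions of Hamilton-Jacobi equations}, Trans. Amer. Math. Soc., 277 (1983), 1--42.

\bibitem{HIshii} H. Ishii, \emph{Uniqueness of unbounded viscosity solution of Hamilton-Jacobi equations}, Indiana Univ. Math. J., 33 (1984), 721--748.

\bibitem{KIshii} K. Ishii, \emph{Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems}, Funkcial. Ekvac., 36 (1993), 123--141.

\bibitem{Seydel} R. C. Seydel, \emph{General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions}, arXiv:1101.0172.

\bibitem{Tang-Yong} S. Tang and J. Yong, \emph{Finite horizon stochastic optimal switching and impulse controls with a viscosity solution approach}, Stochastics Stochastics Rep., 45 (1993), 145--176.

\bibitem{ZFY} Y. Zhou, X. Feng and J. Yong, \emph{Remarks on viscosity super-solutions of quasi-variational inequalities}, arXiv:2010.12738, version dated February 8, 2021.

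\end{thebibliography}

\end{document}
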